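# Cycling That No Entering Rule Can Prevent in Oriented Matroid Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real linear program, cycling can be prevented by the choice of the entering variable alone: the Gass–Saaty algorithm with a generic auxiliary objective terminates however ties for the leaving variable are broken. We ask whether some entering rule does the same for oriented matroid programs. Half of the conclusion survives. There is an entering rule that, from any feasible basis and under any tie-breaking, reaches an optimal vertex or detects unboundedness, and this rule terminates when there are at most three nonbasic variables. However, for each $d\ge4$ there is a program with $d$ nonbasic variables, a starting basis, and a tie-breaking rule under which no entering rule ever reaches an optimal basis. For $d=4$, twelve constraints suffice, and there are larger examples in which all minors up to any prescribed size are realizable.

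## Introduction

A simplex pivot involves two choices. An *entering rule* selects a nonbasic variable with favorable reduced cost, and a *tie-breaking rule* selects one of the basic variables admitted by the ratio test. For real linear programs, either choice by itself can prevent cycling. The lexicographic method [6] uses only the second. The parametric algorithm of Gass and Saaty [8], with a suitable auxiliary objective $f$, uses only the first, as was shown by Magnanti and Orlin [12], Dantzig [5], and Klee and Kleinschmidt [10]. In the picture given in [10], each basis is a simple cone, and the algorithm follows the line from $f$ to the true objective $g$. The cones may overlap badly, but a generic line leaves each of them at a later point than it entered.

That argument uses the ordering of points along a real line. It is natural to ask whether the conclusion needs it, or whether some entering rule could be shown to terminate using only the sign properties of tableaus. Bland's oriented matroid programming [3] makes the question precise:

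*In an oriented matroid program, can the entering variables always be chosen so that the simplex method terminates, no matter how ties are broken?*

The corresponding question for tie-breaking rules has long been settled. Fukuda [7] and Mandel [13], working with Edmonds, found "non-Euclidean" programs with cycles of nondegenerate pivots. The finite methods of Bland [3], Todd [17], and Terlaky [16] restrict both choices. Richter-Gebert [14] and Hall [9] later found oriented matroids with an element that bounds no simplicial region, and Knauer and Marc [11] used such examples to refute Mandel's conjecture that a suitable extension always restores the Euclidean property. These results show that cycles are present. Our question is whether they can be made unavoidable for an entering rule that knows the whole program, has unlimited memory, and may change its auxiliary objective at will.

The answer has three parts.

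- (a) In every oriented matroid program with a feasible starting basis, the entering rule can force arrival at an optimal *vertex* or the detection of unboundedness. With at most three nonbasic variables it can force termination (Corollary 2.3).
- (b) With four or more nonbasic variables it may be unable to force arrival at an optimal *basis*. In an example with four nonbasic variables and twelve constraints, one tie-breaking rule defeats every entering rule from 390 of the 414 nonoptimal bases (Theorem 4.1 and Corollary 4.2).
- (c) For each $k$ there is such an example, with four nonbasic variables, whose minors on at most $k$ elements are all realizable (Theorem 5.1). Thus the real theorem cannot be recovered by excluding finitely many nonrealizable sign patterns.

In the examples with four nonbasic variables, the objective and the constraint normals are in general position, so the cycling is not caused by the special relationships identified in [10].

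Reversing a few nearly vanishing determinants of a real configuration is a standard device [7], [13], [14]. The smallest building block used below is Schönhardt's twisted octahedron [15], and the larger ones are in the spirit of the minor-minimal nonrealizable families of Bokowski and Sturmfels [4]. Hall's example also has rank 4 and thirteen elements, and we have not determined whether it is related to the one in Section 4.

The paper has five sections: 1. Programs and their traps; 2. Reaching an optimal vertex; 3. Lines woven around a polygon; 4. An example of forced cycling; 5. Locally realizable examples.

## 1. Programs and Their Traps

Oriented matroid terminology follows [1]. We write $B-i+j$ for $(B\setminus\{i\})\cup\{j\}$.

The problem of maximizing $\langle g,x\rangle$ over $x\in\mathbb R^d$, subject to $\langle z_i,x\rangle\le\alpha_i$ for $i\in E$, is encoded by the vectors $(z_i,-\alpha_i)$, $(g,0)$, and $h=(0,1)$. Accordingly, a *program of dimension $d$* is an oriented matroid $N$ of rank $d+1$ on $E\cup\{g,h\}$ in which $E\cup\{h\}$ spans and $h$ is not a loop.

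A *point* is a covector $X$ with $X_h=+$. It is *feasible* if $X\le0$ on $E$, and the constraint $i$ is *tight* at $X$ if $X_i=0$. A *direction* is a covector $Y$ with $Y_h=0$, and it is *improving* if $Y_g=+$. A feasible point is *optimal* if no improving direction is nonpositive on all its tight constraints.

Bases are named by their nonbasic variables. Thus a *basis* is a $d$-set $B\subset E$ for which $B+h$ is independent. Its *vertex* $X(B)$ is the point vanishing on $B$, and $B$ is *feasible* if its vertex is. For $i\in B$, let $Y(B,i)$ be the direction that vanishes on $B-i$ and is negative on $i$. We call $i$ *improving* if this direction is, and we call $B$ *optimal* if it is feasible and has no improving element. An optimal basis has an optimal vertex, but the converse fails under degeneracy.

At a feasible nonoptimal basis $B$, the entering rule selects an improving $i$. If $Y(B,i)\le0$ on $E$, the program is unbounded and the method stops. Otherwise there is at least one $j\in E$ such that $Y(B,i)_j=+$ and $B-i+j$ is feasible [1, Chapter 10], and the tie-breaking rule selects such a $j$.

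A nonempty family $\mathcal B$ of feasible bases is *closed* if, for each $B\in\mathcal B$ and each improving $i\in B$, there is a $j$ with $Y(B,i)_j=+$ and $B-i+j\in\mathcal B$. A *trap* is a closed family containing no optimal basis. Fixing one such $j$ for each pair $(B,i)$ gives a tie-breaking rule under which every entering rule, started in the trap, runs forever.

A program is *totally degenerate* if $h$ is a coloop; for real programs this is the case in which all $\alpha_i$ may be taken to be zero. Such a program is specified by an oriented matroid $M$ of rank $d$ on $E+g$. All its bases are feasible and have the same vertex. An element $i\in B$ is improving when the hyperplane spanned by $B-i$ strictly separates $i$ from $g$. It may then be replaced by any $j$ lying strictly on the side of $g$.

We use three known facts. For the first, suppose that $F\subset B\subset W\subset E$ for some feasible basis $B$. In the *subprogram* $(F,W)$, points and directions are required to vanish on $F$, and constraints outside $W$ are ignored.

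**F1** (duality; [3], [1, Section 10.1]). *One of the following holds.*

- *($\alpha$) Some improving direction vanishes on $F$ and is nonpositive on $W$.*
- *($\beta$) There are a feasible point $X^*$ of $(F,W)$ and a signed vector $C$ of $N$ such that $C_g=-$, $C\ge0$ on $W\setminus F$, $C=0$ on $E\setminus W$, and $X^*_i=0$ for every $i\in W$ with $C_i\ne0$.*

For the second, consider an oriented matroid of rank $d\ge2$ with distinguished elements $f$ and $g$. Let $Y,Y'$ be cocircuits, positive on $g$, whose common zero set has rank $d-2$. Eliminating $g$ between $-Y$ and $Y'$ gives a unique cocircuit. If this is negative on $f$, we say that $f$ *decreases* from $Y$ to $Y'$.

**F2** (the Euclidean property; [13], [1, Section 10.5]). *If the oriented matroid is realizable or $d\le3$, there is no cyclic sequence of such cocircuits along which $f$ decreases at every step.*

**F3** ([1, Section 3.6]). *An alternating assignment of signs $\pm$ to the ordered quadruples of distinct elements of a finite set is the chirotope of a uniform oriented matroid of rank 4 if its restriction to every six elements is one.*

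## 2. Reaching an Optimal Vertex

No assumption of realizability or nondegeneracy is made in the first theorem.

**Theorem 2.1.** *Every closed family contains a basis whose vertex is optimal.*

*Proof.* Let $\mathcal B$ be closed. For a set $F$ contained in some member of $\mathcal B$, let $\mathcal B_F$ consist of the members containing $F$, and let $W_F$ be their union. We show by downward induction on $|F|$ that the vertex of some member of $\mathcal B_F$ is optimal for $(F,W_F)$. The case $F=\emptyset$ gives the theorem, since that vertex is feasible for the whole program.

If $|F|=d$, no nonzero direction vanishes on $F$, and the claim holds. Let $|F|<d$, and apply F1 to $(F,W_F)$.

Suppose first that ($\alpha$) holds, with direction $Y$. If $|F|=d-1$, take $B=F+i\in\mathcal B_F$. Then $Y=Y(B,i)$, and closedness supplies $j\in W_F$ with $Y_j=+$, a contradiction. If $|F|\le d-2$, conformal decomposition allows us to assume that $Y$ restricts to a cocircuit on $W_F\cup\{g,h\}$. Its zero set there has rank $d$, so it includes some $u\in W_F\setminus F$. But then $(F+u,W_{F+u})$ has no optimal point, contrary to the inductive hypothesis.

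Hence ($\beta$) holds, with $X^*$ and $C$. By orthogonality, any feasible point of $(F,W_F)$ that vanishes on
$$I=\{i\in W_F\setminus F: C_i=+\}$$
is optimal for that subprogram. If $I$ is empty, we are done.

Otherwise choose $u\in I$. By induction, some $B\in\mathcal B_{F+u}$ has a vertex $X$ that is optimal for $(F+u,W_{F+u})$. Eliminating $h$ between $X^*$ and $-X$ gives a direction $Y$ with
$$Y_i=X_i^*\ \text{ if }X_i=0,\qquad Y_i=-X_i\ \text{ if }X_i^*=0 .$$
This direction vanishes on $F+u$ and is nonpositive on the members of $W_F$ tight at $X$, so it is not improving. Also, $Y=-X\ge0$ on $I$. If $Y$ were positive anywhere on $I$, orthogonality to $C$ would force $Y_g=+$. Therefore $X$ vanishes on $I$, and it is optimal for $(F,W_F)$. $\square$

Once an optimal vertex $X=X(B)$ is reached, the method stays there. Indeed, if $i$ is improving, then $Y=Y(B,i)$ is positive on some tight constraint $k$. If $Y_j=+$ and $j$ is not tight, eliminating $j$ between $X$ and $Y$ yields $X(B-i+j)$, which violates $k$. So only tight constraints pass the ratio test.

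The next proof is the line argument of [10], carried as far as F2 permits.

**Theorem 2.2.** *A program that is realizable, or has dimension at most 3, has no trap.*

*Proof.* Suppose there is a trap. By Theorem 2.1 and the preceding remark, its members at some optimal vertex form a trap $\mathcal B$. Contracting $h$ and deleting the constraints that are not tight there, we obtain a totally degenerate program $M$ with the trap $\mathcal B$. If $d=1$, one pivot leads to an optimal basis, so assume $d\ge2$.

Choose $B_0\in\mathcal B$. Extend $M$ lexicographically by an element $f$ that is in general position and is a positive combination of $B_0$. The extension is realizable if $M$ is. In any case its restriction to $B\cup\{f,g\}$ is realizable for each basis $B$, because it has corank 2.

Suppose that $B_t\in\mathcal B$ and that, in a realization of $B_t\cup\{f,g\}$, the ray $\{f+sg:s>0\}$ meets the interior of the cone spanned by $B_t$. This holds for $t=0$. Since $B_t$ is not optimal, the ray leaves the cone through a facet spanned by $T_{t+1}=B_t-i$, where $i$ is improving. By the general position of $f$, it crosses the relative interior of that facet. This last statement describes a signed circuit on $T_{t+1}\cup\{f,g\}$, so it does not depend on the realization. Closedness gives $B_{t+1}=T_{t+1}+j\in\mathcal B$ with $j$ on the side of $g$, and the supposition then holds for $B_{t+1}$.

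Let $Y^t$ be the cocircuit that vanishes on $T_t$ and is positive on $g$. For $t\ge1$, let $s<s'$ be the parameters at which the ray enters and leaves the cone of $B_t$. The linear functionals that vanish on $T_t$ and on $T_{t+1}$, normalized to equal 1 at $g$, take the values $-s$ and $-s'$ at $f$. Thus $f$ decreases from $Y^t$ to $Y^{t+1}$. Some cocircuit must recur, contradicting F2. $\square$

The *round-robin rule* selects the improving elements of a basis in cyclic order on successive visits to that basis. It uses only the signs of the reduced costs and the history of the run.

**Corollary 2.3.** *In any program, from any feasible basis and under any tie-breaking, the round-robin rule either detects unboundedness or reaches an optimal vertex and remains there. If the program is realizable or has dimension at most 3, the rule terminates.*

*Proof.* In an infinite run, the bases visited infinitely often form a trap. Apply the two theorems. $\square$

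## 3. Lines Woven Around a Polygon

Let $A$ be a finite planar set with no three points collinear. A *sign table* on $A$ is an alternating assignment $\omega$ of signs $\pm$ to its ordered quadruples. Heights $\eta(p)$ *induce* $\omega$ on a subset of $A$ if $\omega$ agrees there with the signs of the determinants of the vectors $(1,p,\eta(p))$.

We say that $s$ is *above* $\{p,q,r\}$ if $\omega(p,q,r,s)$ is the orientation of $(p,q,r)$, and *below* it otherwise. For induced tables these words have their usual meaning. A triple in a quadruple is *upper* if the fourth point is below it.

Fix an odd $m\ge3$, and read indices modulo $m$. Let $u_t$ be the unit vector at angle $2\pi t/m$, and let $n_t$ be $u_t$ turned through $\pi/2$. For small $\varepsilon>0$, put
$$a_t=u_t-\varepsilon n_t,\qquad b_t=-u_t-\varepsilon n_t .$$
The lines $\ell_t$ through $a_t$ and $b_t$ bound a small regular polygon
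$$K=\{x:\langle x,n_t\rangle\ge-\varepsilon\text{ for all }t\}.$$
The set $A$ of all $a_t$ and $b_t$ is close to the vertex set of a regular $2m$-gon. Define
$$T_t=\{a_t,b_t,b_{t-1}\},\qquad T_t'=\{a_t,b_t,a_{t+1}\}.$$
Both triangles have a side on $\ell_t$ and their third vertex on the side of $K$, so both contain $K$ when $\varepsilon$ is small. An *exit* is a triple whose convex hull misses the interior of $K$.

**Lemma 3.1.** *For all sufficiently small $\varepsilon>0$ there is a sign table on $A$ with the following properties.*

- *(i) On each proper subset of $A$ it is induced by heights. If $m=3$, the whole table is the chirotope of six vectors in $\mathbb R^4$.*
- *(ii) The point $a_{t+1}$ is above $T_t$, and the upper triples of $T_t+a_{t+1}$ are $T_t'$ and an exit.*
- *(iii) The point $b_{t+1}$ is above $T_t'$, and the upper triples of $T_t'+b_{t+1}$ are $T_{t+1}$ and an exit.*
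- *(iv) If $m=3$, each $a_t$ is above $\{b_0,b_1,b_2\}$ and each $b_t$ is below $\{a_0,a_1,a_2\}$.*

*Proof.* By strict convexity of the tangent function, there is a $\kappa>2\tan(\pi/m)$ such that $\kappa r<2\tan(\pi r/m)$ for all integers $r$ with $2\le r<m/2$.

Give $a_t$ the height $c_t$ and $b_t$ the height $-c_t$. Call the quadruples $\{a_s,b_s,a_t,b_t\}$ *crossings*. Any other quadruple contains a point without its partner, so at $\varepsilon=0$ its determinant is a nonzero linear function of the $c_t$. Choose the $c_t$ very close to 1 so that none of these functions vanishes. The signs of the noncrossings are then unaffected by taking $|\varepsilon|$ small and changing the heights by $O(\varepsilon)$.

The sign of a crossing records which of the two lifted lines passes over the other. For $t=s+r$, the lines $\ell_s$ and $\ell_t$ meet at
$$-\varepsilon n_s+\varepsilon\tan(\pi r/m)\,u_s=-\varepsilon n_t-\varepsilon\tan(\pi r/m)\,u_t .$$
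At that point, the height of $\ell_s$ minus the height of $\ell_t$ is
$$\varepsilon(c_s+c_t)\tan(\pi r/m).\tag{1}$$
In particular, $\ell_t$ passes over $\ell_{t+1}$. Define $\omega$ by **reversing these $m$ consecutive crossings** and retaining all other signs.

For (i), suppose that a point of $\ell_0$ is omitted; the other cases differ by a shift of indices. Add $\varepsilon\kappa t$ to the heights of $a_t$ and $b_t$ for $0\le t<m$. For $1\le s<t\le m-1$, the quantity (1) becomes
$$\varepsilon\bigl[(c_s+c_t)\tan(\pi r/m)-\kappa r\bigr],\qquad 1\le r=t-s\le m-2 .$$
It is now negative for $r=1$. It remains positive for $2\le r<m/2$ and negative for $r>m/2$. Hence the new heights induce $\omega$ on the remaining points. When $m=3$, every crossing is consecutive, and replacing $\varepsilon$ by $-\varepsilon$ in the original lifted configuration realizes the whole table.

For (ii), take $\varepsilon=0$ and all $c_t=1$. The plane through the lifted $T_t$ then has height $2\cos(2\pi/m)-1<1$ at $a_{t+1}$, so $a_{t+1}$ is above $T_t$. The same limiting heights give (iv). The first assertion of (iii) says that $\ell_{t+1}$ passes over $\ell_t$, which holds by definition.

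Finally, if $j$ is above $T$ and $T+j$ is a convex quadrilateral, its upper triples are the two containing the diagonal through $j$. In (ii), one is $T_t'$. The other consists of $a_{t+1}$, $b_{t-1}$, and one of $a_t,b_t$. It misses the origin when $\varepsilon=0$, so it is an exit for small $\varepsilon$. In (iii), the upper triples are $T_{t+1}$ and $\{a_{t+1},b_{t+1},a_t\}$, and $\ell_{t+1}$ separates the latter from $K$. $\square$

Property (i) persists if the points are moved slightly within the plane while the table is kept fixed.

We now place such tables in the facet planes of a tetrahedron. Work in the affine space $\{x\in\mathbb R^4:\sum x_l=1\}$. Let $\Pi$ be the tetrahedron with vertices $e_1,\dots,e_4$, let $g$ be its barycenter, and let $H_l$ be the plane $x_l=0$.

Suppose that a finite set $E$ of points has subsets $A_l\subset H_l$, each a slightly moved affine copy of $A$ carrying the table of Lemma 3.1. Suppose also:

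**GP.** *Four points of $E+g$ are coplanar only if they belong to the same $A_l$.*

For a noncoplanar quadruple, let $\chi$ be the sign of its determinant. On $A_l$, let $\chi=\pm\omega$, with the overall sign chosen so that
$$\chi(T,j)=\chi(T,g)\iff j\text{ is above }T .$$

**Lemma 3.2.** *The map $\chi$ is the chirotope of a uniform oriented matroid $M$ of rank 4 on $E+g$. Its restriction to any set containing no entire $A_l$ is realizable. In the totally degenerate program $M$, no basis contained in a halfspace $x_l\le0$ is optimal.*

*Proof.* Let $S$ contain no entire $A_l$, and let $\eta_l$ be heights inducing the table on $S\cap A_l$. Replace each $p\in S$ by the vector
$$p+\delta\sum_{l:\,p\in A_l}\eta_l(p)\,e_l .$$
For small $\delta>0$, nonzero determinants keep their signs. For a quadruple in $A_l$, the $l$th coordinates become $\delta\eta_l(p)$ and the others change by $O(\delta)$, so its determinant acquires the sign $\chi$. Thus $\chi$ is realizable on $S$.

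A set of six elements is either of this kind or is one of the $A_l$ with $m=3$. In both cases it is realizable, so F3 applies.

Now let $B$ be an optimal basis. The four determinants obtained by replacing one member of $B$ by $g$ have the same sign, and they are ordinary real determinants. By Cramer's identity, some positive combination of $B$ equals a multiple of $g$. Summing coordinates shows that the multiple is positive. Hence $B$ cannot lie in $x_l\le0$. $\square$

For a basis inside one $A_l$, the improving elements are those whose removal leaves an upper triple. For any other basis they are determined by the real coordinates.

## 4. An Example of Forced Cycling

The example is a modification of the real program

$$\text{maximize } x_1+x_2+x_3+x_4\quad\text{subject to}\quad x_u\le\theta_{uv}\,x_v\quad(u\ne v),\tag{2}$$

where $0<\theta_{uv}<1$. Its twelve constraints are the arcs $uv$ of the complete digraph on four nodes, and $u$ is called the *tail* of $uv$. We identify $uv$ with the point
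$$\frac{e_u-\theta_{uv}e_v}{1-\theta_{uv}},$$
which lies on the prolongation of an edge of $\Pi$ beyond $e_u$.

Let $A_l$ consist of the six arcs avoiding the node $l$. If all $\theta_{uv}$ equal $\theta$, then $A_l$ is an affine copy of the set $A$ with $m=3$ and $\sqrt3\,\varepsilon=(1-\theta)/(1+\theta)$. The polygon $K$ corresponds to the facet of $\Pi$ in $H_l$. Take $\theta$ close enough to 1 for Lemma 3.1, and then move the $\theta_{uv}$ slightly so that they are algebraically independent.

In $A_l$, the triple $\{a_0,a_1,a_2\}$ is a directed triangle, which we denote by $\sigma_l$. The triple $\{b_0,b_1,b_2\}$ is its reverse. The other six triples in $A_l$ with distinct tails are the $T_t$ and $T_t'$.

To verify GP, note that a functional $y$ vanishes on $uv$ exactly when $y_u=\theta_{uv}y_v$. If four arcs touch all four nodes, every component of their undirected multigraph contains a cycle. Algebraic independence then forces $y=0$, so the arcs are linearly independent. Any three arcs extend to such a set and are therefore independent.

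A triple $T$ of arcs has a component that is a tree, possibly a single node. Hence the functional $y$ that vanishes on $T$ can be taken nonnegative and nonzero, and then $y(g)>0$. This proves GP, and Lemma 3.2 provides an oriented matroid $M$ on thirteen elements.

With $y$ chosen in this way, an arc $uv$ is on the side of $T$ containing $g$ if $y_u>\theta_{uv}y_v$. It is on the far side if $y_u<\theta_{uv}y_v$. In particular:

(∗) *A node at which $y$ is largest is not a tail of $T$, and every arc leaving it is on the side of $g$.*

**Theorem 4.1.** *Let $\mathcal B$ consist of the bases of $M$ that have at most three distinct tails and contain no $\sigma_l$. Then $\mathcal B$ is a trap. Moreover, for any $B\in\mathcal B$ and any $i\in B$, improving or not, if some constraint is separated from $i$ by $B-i$, then there is such a constraint $j$ with $B-i+j\in\mathcal B$.*

*Proof.* If $l$ is not a tail of $B$, then $B$ lies in $x_l\le0$. By Lemma 3.2, no member of $\mathcal B$ is optimal.

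Let $T$ be any triple other than the $\sigma_l$, with functional $y\ge0$. We first find an arc $j$ on the side of $g$ such that $T+j\in\mathcal B$. This will show that $\mathcal B$ is a trap.

*Case 1: $T$ has at most two tails.* Let $u$ maximize $y$, and let $v\neq u$ be another node that is not a tail of $T$. By (∗), the arc $j=uv$ is on the side of $g$. The node $v$ is not a tail of $T+j$, so $j$ lies in no directed triangle of $T+j$. Thus $T+j\in\mathcal B$.

*Case 2: the tails of $T$ are the three nodes other than $l$, and some arc of $T$ enters $l$.* By (∗), $y_l>0$, so $y$ is positive at the tail of that arc. Let $u$ maximize $y$ among the nodes other than $l$. Both arcs $uv$ with $v\ne l$ satisfy $y_u>\theta_{uv}y_v$, and only one of them belongs to $\sigma_l$. Take the other as $j$. Then $T+j$ has three tails, and the only $\sigma$ it could contain is $\sigma_l$, which it does not.

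*Case 3: $T\subset A_l$ and $T$ has three tails.* If $T=T_t$, take $j=a_{t+1}$. If $T=T_t'$, take $j=b_{t+1}$. If $T=\{b_0,b_1,b_2\}$, take $j=a_0$. By Lemma 3.1, $j$ is above $T$. In each case $T+j$ lies in $A_l$ and contains at most two members of $\sigma_l$.

For the second assertion, it remains to treat the far side of $T$. If $T\subset A_l$, any arc $j$ entering $l$ lies on that side. Since $l$ is not a tail of $T+j$, this basis belongs to $\mathcal B$.

If $T$ lies in no $A_l$, let $j=uv$ be any arc on the far side, so that $y_u<\theta_{uv}y_v$. A node maximizing $y$ is then not a tail of $T+j$. If $T+j$ contained a directed triangle $\{uv,vw,wu\}$, we would have $y_v=\theta_{vw}\theta_{wu}y_u\le y_u$, which is impossible. Again $T+j\in\mathcal B$. $\square$

The outcome from every starting basis can now be read off. Of the $\binom{12}{4}=495$ bases, the 81 with four distinct tails are optimal, by (∗). There are 24 with three tails that contain some $\sigma_l$. In each of these the fourth arc is improving, and removing it forces in an arc with tail $l$, so one pivot suffices. The other 390 bases form the trap.

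In particular, consider the Gass–Saaty algorithm started at a member of $\mathcal B$, with ties broken as in the proof. Its pivots are improving for $g$, so it cycles for *every* auxiliary objective $f$ that can be adjoined to $M$ with the starting basis optimal for $f$. By the second assertion of the theorem, allowing nonimproving pivots would not help. Yet $M$ differs from a small real perturbation of (2) in only twelve of its 715 signs, the three crossings in each $A_l$.

**Corollary 4.2.** *There is a program of dimension $d$ with a trap if and only if $d\ge4$.*

*Proof.* Theorems 2.2 and 4.1 settle $d\le4$. Given a totally degenerate program with a trap, add a constraint $e$ in series with $g$, signed so that each circuit negative on $g$ is positive on $e$. For real programs this amounts to adding a variable $x_{d+1}\le0$ with objective coefficient 1. The new bases are the sets $B+e$. The element $e$ is never improving, and the other pivots are unchanged. Thus the trap persists in dimension $d+1$. $\square$

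We do not know whether twelve is the least possible number of constraints.

## 5. Locally Realizable Examples

One might hope to recover the real theorem by forbidding the preceding example and a few others like it. The woven polygons with large $m$ show that this is impossible.

**Theorem 5.1.** *For each $k$ there is a uniform oriented matroid of rank 4 whose minors on at most $k$ elements are all realizable and which, as a totally degenerate program, has a trap.*

*Proof.* Choose an odd $m$ with $2m>k+4$. In each plane $H_l$, place an affine copy $A_l$ of $A$ so large that its polygon $K$ contains the facet $\Pi\cap H_l$ in its interior. Let $\Delta_l$ be the copy of $T_0$ in $A_l$. The exits arising in Lemma 3.1(ii) and (iii) are disjoint from $\Pi$. We shall add points that allow the run to continue from each of them.

Let $R_l$ be the set of points $x$ such that $x_l<0$ and the segment $[x,g]$ meets $H_l$ in the interior of the triangle $\Delta_l$. The four sets $R_l$ are open. They cover the complement of $\Pi$, because a segment from an outside point to $g$ crosses a facet.

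Cut each of the exits in two at the midpoint of a longest side, and repeat with the pieces. Every new side has length at most $\sqrt3/2$ times the diameter of the triangle being cut, so the diameters tend to zero. By compactness, after finitely many rounds every piece lies in one of the $R_l$.

Now repeat the same finite sequence of cuts with a small modification. When the side $pq$ of a triangle $\{p,q,r\}$ is to be cut, use the new point
$$j=\tfrac12(p+q)+\delta(g-r),\qquad\delta>0,$$
and take $\{j,q,r\}$ and $\{p,j,r\}$ as the pieces. We have
$$\delta g=j-\tfrac12p-\tfrac12q+\delta r.\tag{3}$$
Inductively, $g$ lies in the plane of none of these triangles. By (3), $j$ is on the side of $\{p,q,r\}$ containing $g$, and the improving elements of $\{p,q,r,j\}$ are exactly $p$ and $q$. For small $\delta$, each final piece still has all its vertices in one $R_l$.

Let $E$ consist of the four sets $A_l$ and all the new points, regarded as distinct elements. Move the points of each $A_l$ generically within $H_l$, and move the new points generically in space. This establishes GP. If the motions are small, all the strict conditions above persist. Let $M$ be given by Lemma 3.2.

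Let $\mathcal T$ consist of the following triples:

1. the triples $T_t$ and $T_t'$ of each $A_l$;
2. the exits that were used above, and all their successive pieces;
3. for each final piece $U\subset R_l$, all triples contained in $U\cup\Delta_l$.

We claim that each $T\in\mathcal T$ has a point $j$ on the side of $g$ such that $T+j$ is not optimal and removal of any improving element from $T+j$ leaves a member of $\mathcal T$. The bases $T+j$ then form a trap.

For triples of the first kind, the claim follows from Lemma 3.1(ii) and (iii). For triples of the second kind that are not final, it follows from (3).

There remain the triples $T\subset U\cup\Delta_l$ with $T\ne\Delta_l$. Such a triple contains a point $x\in U\subset R_l$. Let $y$ be the functional that vanishes on $T$ and equals 1 at $g$. It is positive on the open segment from $x$ to $g$, which meets the triangle $\Delta_l$. Hence it is positive at some $j\in\Delta_l$. The basis $T+j$ lies in $x_l\le0$, so it is not optimal, and all its triples are again of the third kind. This proves the claim.

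Finally, a minor of $M$ on at most $k$ elements is a minor of a restriction to at most $k+4<2m$ elements. That restriction contains no entire $A_l$, so it is realizable by Lemma 3.2. $\square$

**Corollary 5.2.** *For every finite list of nonrealizable oriented matroids, there is a program of dimension 4 that has a trap and has no minor on the list.*

*Proof.* Apply Theorem 5.1 with $k$ at least the size of each member of the list. Adjoining the coloop $h$ preserves realizability of the small minors. $\square$
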